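# Chain-of-Thought Simulates Recursion with Two Colors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how a Transformer that reads a whole call/return trace can imitate one that reads only the current subproblem. Yang, Li, McAllester and Srebro proved that this costs a constant number of extra layers and a constant factor in parameters. Their simulator keeps two interacting hidden states and merges attention results inside every layer. We give a simpler proof in which the two states never interact. Color each subproblem by the parity of its recursion depth, and run one copy of the original model for each color, under a mask given by a single polynomial. The proof is self-contained, and it turns $L$ layers and $W$ parameters into $L+6$ layers and at most $2W+1$ parameters.

## 1 Introduction

Limiting what a learner sees can help it, but the statistical gain is small if an unrestricted learner can impose the same limit cheaply. Recursive language models are a case in point. A recursive model solves each subproblem in a fresh context and hands back only the answer [Yang et al., 2026b]. A chain-of-thought (CoT) model sees the same computation as one long trace.

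Yang et al. [2026a], henceforth YLMS, compare these two learners. Their main technical result, Theorem 4, says that a CoT Transformer can simulate a recursive one with constant overhead. Their in-distribution guarantee follows from it by Occam's razor, and their out-of-domain theorem has a separate proof of a few lines. The simulation is the one long argument, and it is the theorem we reprove.

The difficulty is that questions and answers live in two contexts: each is typed in one frame and then delivered to another. YLMS keep one hidden state for each role. A frame then contains states of both kinds, so an attention head must be split into two searches whose winners are compared afterward.

Our observation is that the sending and receiving frames are always parent and child, so their depths have opposite parity. If the two states are filed by this parity, every frame lies entirely within one copy of the model. The original layers then run unchanged, apart from a mask.

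In §3 we state the theorem and define the mask. The full proof is in §C and relies on no outside result. In §4 we recover the generalization statements of YLMS.

## 2 Background: Recursive Models and Description Length

### 2.1 Frames, Blocks, and Legal Sequences

**Recursive generation.** The finite vocabulary $\Sigma$ has four control tokens: the *openers* $\langle\texttt{call}\rangle,\langle\texttt{return}\rangle$ and the *closers* $\langle/\texttt{call}\rangle,\langle/\texttt{return}\rangle$. All other tokens are *ordinary*. A *block* consists of an opener, a possibly empty *payload* of ordinary tokens, and the matching closer.

A sequence is replayed on a stack of *frames*, starting from an empty root. Each token is appended to the top frame. When a call block is completed, it is erased from that frame and its payload is pushed as a new frame. When a return block is completed, the top frame is popped and the payload is appended to its parent. The *active frame* $\Pi_{\rm rec}(\mathbf x)$ is the content of the top frame after $\mathbf x$ has been replayed.

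**Definition 1** (Legal Sequence). A sequence is *legal* if it is a prefix of a concatenation of ordinary tokens and blocks, and no return block is completed in the root.

This is the domain on which YLMS prove their theorem (their Definition 7). Payloads are free of control tokens, so neither their proof nor ours covers a block opened inside an unfinished block. We also keep their conventions that complete sequences start with an ordinary token $\langle\texttt{bos}\rangle$, and that a rule $g$ takes the value $g(\langle\texttt{bos}\rangle)$ on an empty frame.

### 2.2 Minimum Description Length

Fix a precision $b$ and a universal prefix code for architectures. The length $|f|_\ell$ of a next-token rule $f$ is the least value of $|\operatorname{code}(\mathcal A)|+bW_{\mathcal A}$ over Transformers that realize $f$ with $W_{\mathcal A}$ learned $b$-bit parameters. For an idempotent map $\Pi$ on sequences, the *lifted length* is
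$$
|f|_{\ell^\Pi}:=\min\{|g|_\ell: f=g\circ\Pi\},\qquad \min\emptyset:=+\infty .
$$
The learner $\mathsf{MDL}_\ell(\mathcal X,f)$ returns an $\ell$-shortest rule that agrees with $f$ on the training set $\mathcal X$. CoT learning uses $\ell$, and recursive learning uses $\ell^{\Pi_{\rm rec}}$.

## 3 CoT Simulation: One Lane per Color

**Expressiveness.** We use the Transformer model of YLMS, with causal hard attention and product-gated feed-forward networks (§B). An architecture $\mathcal A$ has depth $L_{\mathcal A}$, has $W_{\mathcal A}$ learned parameters, and realizes a class $\mathcal F_{\mathcal A}$ of next-token rules.

**Theorem 1** (CoT Simulation). *For every Transformer architecture $\mathcal A$ there is an architecture $\mathcal A'$, obtained from $\mathcal A$ by a fixed computable construction, with*
$$
L_{\mathcal A'}=L_{\mathcal A}+6,\qquad W_{\mathcal A'}\le 2W_{\mathcal A}+1,
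$$
*such that for every $g\in\mathcal F_{\mathcal A}$, some $f\in\mathcal F_{\mathcal A'}$ satisfies $f(\mathbf x)=g(\Pi_{\rm rec}(\mathbf x))$ on all legal sequences $\mathbf x$.*

There is no bound on sequence length or recursion depth. We describe the construction here and verify it in §C.

**Coloring the frames.** Fix a legal sequence $\mathbf x=x_1\cdots x_n$. Number the root $1$. Number every other frame by the position of the $\langle\texttt{call}\rangle$ that starts it, even if that block is still unfinished. The root has depth $0$. Since it may begin typing an answer, give it a fictitious parent with number $0$ and depth $-1$. The *color* of a frame is its depth modulo $2$.

Let $T_i$ be the top frame after $\mathbf x_{1:i}$. If $x_i$ is a payload token, let its *recipient* $R_i$ be the frame to which its block delivers: the new child for a call, and the parent for a return. Otherwise let $R_i:=T_i$. Then
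$$
T_i\text{ and }R_i\text{ are equal or have different colors.}\tag{1}
$$

**The mask.** The simulator has two groups of hidden coordinates, called *lanes*. At position $i$, lane $r\in\{0,1\}$ works on a frame $a_i^r$, and a flag $t_i^r$ says whether $x_i$ is only temporarily in that frame:
$$
a_i^r:=\begin{cases}T_i,&T_i\text{ has color }r,\\ R_i,&\text{otherwise,}\end{cases}
\qquad
t_i^r:=\begin{cases}0,&x_i\text{ is ordinary and }a_i^r=R_i,\\ 1,&\text{otherwise.}\end{cases}
$$
Let $c_i$ be the number of closers in $\mathbf x_{1:i}$. For $j\le i$, define the nonnegative integer
$$
\boxed{\,P^r(i,j):=(a_i^r-a_j^r)^2+t_j^r\,(c_i-c_{j-1})\,}\tag{2}
$$
Lane $r$ runs $\mathcal A$, letting $i$ attend to $j$ when $P^r(i,j)=0$. In words, attention stays within a frame, and a temporary token disappears at the next closer.

**An example.** The table lists the pairs $(a_i^r,t_i^r)$ for one call and its return. A dot marks a position where the lane has no frame of its own color.

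| $i$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|---|
| $x_i$ | `bos` | $u$ | `call` | $q$ | `/call` | $v$ | `return` | $y$ | `/return` | $w$ |
| lane 0 | 1,0 | 1,0 | 1,1 | 1,1 | · | · | · | 1,0 | 1,1 | 1,0 |
| lane 1 | · | · | · | 3,0 | 3,1 | 3,0 | 3,1 | 3,1 | · | · |

At position 8, lane 1 sees the active frame $q\,v\,\langle\texttt{return}\rangle\,y$. At the same position, lane 0 sees $\langle\texttt{bos}\rangle\,u\,y$, which is what the parent will contain once the block closes.

**What the coloring removes.** The last three steps of the YLMS construction in the first table below either disappear or shrink to a single formula.

| Step | YLMS | Here |
|---|---|---|
| Lanes are indexed by | role of the token | color of the frame |
| Copies of each head | three | two |
| Allowed positions | three families of sets | the zeros of (2) |
| Attention across lanes | in every layer | none |
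| Merging attention results | a gate for each head, with an empty case | none |

The proof also needs less.

| Ingredient | YLMS | Here |
|---|---|---|
| Bookkeeping | cited primitives | five explicit layers |
| Ties in $\mathcal A$ | rightmost | average, rightmost or leftmost |
| Positional embedding | assumed reindexable | arbitrary |

## 4 Generalization: In and Out of Domain

**Description length.** The simulation gives Corollary 5 and Theorem 6 of YLMS with multiplicative constant $2$. Both proofs are in §D.

**Corollary 2** (Description Length of the Simulator). *There is a constant $C_0$, depending only on the coding convention, such that every $f$ with $|f|_{\ell^{\Pi_{\rm rec}}}<\infty$ agrees on legal sequences with some $\tilde f$ satisfying $|\tilde f|_\ell\le 2|f|_{\ell^{\Pi_{\rm rec}}}+C_0$.*

**Theorem 3** (IID Generalization). *Let $k:=|f|_{\ell^{\Pi_{\rm rec}}}<\infty$, let $\mathcal D$ be a distribution on legal sequences, and let $\delta\in(0,1)$. With probability at least $1-\delta$ over $\mathcal X\sim\mathcal D^m$, the errors of $\mathsf{MDL}_\ell(\mathcal X,f)$ and $\mathsf{MDL}_{\ell^{\Pi_{\rm rec}}}(\mathcal X,f)$ under $\mathcal D$ are at most, respectively,*
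$$
\frac{(2k+C_0)\ln2+\ln(2/\delta)}{m}
\qquad\text{and}\qquad
\frac{k\ln2+\ln(2/\delta)}{m}.
$$

**Shortcuts.** The out-of-domain result of YLMS, their Theorem 8, does not use the simulation. We record it for completeness. The argument is theirs, stated directly.

**Theorem 4** (Shortcuts Are Not Invariant). *Let $\ell$ be any complexity measure, let $\Pi$ be idempotent, and let $f=g\circ\Pi$. Suppose $\hat f$ agrees with $f$ on $\mathcal X$ and $|\hat f|_\ell<|\mathsf{MDL}_{\ell^\Pi}(\mathcal X,f)|_{\ell^\Pi}$. Then for some $\mathbf x\in\mathcal X$, the input $\mathbf x':=\Pi(\mathbf x)$ satisfies $\Pi(\mathbf x')=\Pi(\mathbf x)$ and $\hat f(\mathbf x')\ne\hat f(\mathbf x)=g(\Pi(\mathbf x))$.*

*Proof.* The rule $\hat f\circ\Pi$ has lifted length at most $|\hat f|_\ell$, which is below that of every rule consistent with the data. So it disagrees with $f$ at some $\mathbf x\in\mathcal X$. Idempotence gives $\Pi(\mathbf x')=\Pi(\mathbf x)$. ∎

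## 5 Conclusion

Tokens in a recursive computation move only along edges of the call tree, and a tree is bipartite. Two independent masked copies of a Transformer can therefore follow all the frames at once. The rest of the simulation consists of computing the mask and the positions within each frame.

## A Related Work

The closest work is YLMS, which contains the only earlier proof of the simulation theorem that we know. From it we take the two states per payload token, the numbering of frames by their calls, the use of score penalties as masks, and the overall plan of labeling, simulating and reading out. Its bookkeeping is imported from PENCIL [C. Yang et al., 2025].

Masks and reassigned positions are also used in practice to evaluate several contexts in one forward pass. Goru et al. [2025] duplicate tokens that appear in two contexts, and Wang et al. [2025] treat trees of contexts. In both, the mask is supplied from outside the model. Merrill and Sabharwal [2025] restrict attention by computed block labels in a different simulation.

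Our bookkeeping heads are standard. Computing bracket depth by uniform attention and then matching depths follows Yao et al. [2021]. Counting selected positions against a sentinel follows Weiss et al. [2021]. For lookup by a quadratic score, see Barceló et al. [2024] and A. Yang et al. [2025]. What we add is the assignment of lanes by depth parity, and the resulting single mask (2).

## B Transformer Architecture

**Layers.** The input at position $i$ is $\mathsf{TE}(x_i)+\mathsf{PE}(i)$, where the token embedding $\mathsf{TE}$ is learned and the positional embedding $\mathsf{PE}$ is any fixed function. A layer applies a sum of attention heads and then a position-wise feed-forward network (FFN), with or without residual connections. An FFN is a finite composition of affine maps, ReLUs and product gates. The prediction is the token of largest logit under a linear decoder applied at the last position. Arithmetic is exact.

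**Hard attention.** A head computes affine queries, keys and values. At position $i$, it finds the positions $j\le i$ that maximize the query–key inner product. By default, as in YLMS, it averages their values. A head may instead take the rightmost or the leftmost maximizer. An affine output map may follow.

In our simulator, copied heads keep their tie rule and new heads use the default. Averaging matters only in the two counting steps; the bookkeeping of YLMS likewise relies on prefix sums.

**Parameter count.** As in YLMS, $W_{\mathcal A}$ counts learned scalars. Each copy of a learned block is counted separately, and fixed weights belong to the architecture.

## C Proof of Theorem 1 (CoT Simulation)

**Proof idea.** We first check that the mask selects exactly the prefixes of the active frame (§C.1). Five layers compute the mask and the input embeddings (§C.2). The layers of $\mathcal A$ then run in each lane (§C.3), and one more layer fetches the result (§C.4).

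Throughout, fix a legal $\mathbf x$ of length $n$. Let $F:=T_n$ be the final top frame, and let $r_*$ be its color. Let $V$ be the set of positions whose tokens make up $F$ at time $n$. Replay preserves the order of tokens, so these positions, in increasing order, spell $\Pi_{\rm rec}(\mathbf x)$. The objects $F,r_*,V$ are used only in the analysis.

### C.1 What the Mask Selects

**Lemma 5** (Prefixes of the Active Frame). *For every $i\in V\cup\{n\}$,*
$$
\{j\le i: P^{r_*}(i,j)=0\}=V\cap[1,i].
$$

*Proof.* Drop the superscript $r_*$. Every completed call block typed in $F$ has been erased, and no return block has been completed in $F$. Hence $V=V_0\cup V_1$, where
$$
V_0:=\{j: x_j\text{ is ordinary and }R_j=F\}
$$
and $V_1$ is the set of positions in the unfinished block of $\mathbf x$, if there is one.

Since $F$ has color $r_*$, (1) shows that $a_j=F$ exactly when $F\in\{T_j,R_j\}$. In particular $a_i=F$. So for $j\le i$, we have $P(i,j)=0$ exactly when $a_j=F$ and either $t_j=0$ or $\mathbf x_{j:i}$ contains no closer.

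The positions with $a_j=F$ and $t_j=0$ are precisely those of $V_0$. Every $j\in V_1\cap[1,i]$ also qualifies, since $T_j=F$ and $\mathbf x_{j:n}$ contains no closer.

It remains to consider $j\le i$ with $a_j=F$, $t_j=1$ and no closer in $\mathbf x_{j:i}$. Then $x_j$ is the opener or a payload token of a block typed in $F$, and $x_i$ is the opener or a payload token of the same block. Such a position $i$ is not in $V_0$, so $i\in V_1$ or $i=n$. In either case the block is the unfinished one, and $j\in V_1$. ∎

### C.2 Computing the Mask and the Positions

**Storing values.** Each quantity gets its own coordinates. The simulator has residual connections wherever $\mathcal A$ does. Where there are none, a head with score $j$ attends to its own position and carries stored values forward, and an FFN carries them by $z=\mathrm{ReLU}(z)-\mathrm{ReLU}(-z)$.

The input of $\mathcal A'$ at position $i$ consists of $\mathsf{TE}(x_i)$, the four control-token indicators, and the fixed positional features
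$$
\mathsf{PE}(i),\qquad i,\qquad \mathbf 1[i>1],\qquad (i-1)\bmod 2,\qquad B_i^{\kappa}.
$$
Here $B_i:=1+\sum_{j\le i}\|\mathsf{PE}(j)\|_\infty$, and the integer $\kappa$, chosen in §C.3, depends only on $\mathcal A$.

**Polynomial scores.** Any fixed polynomial in the values stored at $i$ and $j$ can serve as an attention score. Expand it as $\sum_m\alpha_m(i)\beta_m(j)$, and let the preceding FFN compute the query $\alpha$ and the key $\beta$ with product gates.

In particular, if such a polynomial $Q$ takes nonnegative integer values, write $\mathrm{Last}(Q)$ for a head with score
$$
j-i\cdot\mathbf 1[j>1]\cdot Q(i,j).
$$
Position $1$ scores $1$, any other zero of $Q(i,\cdot)$ scores $j$, and all remaining positions score at most $0$. So this head selects the last $j\le i$ with $Q(i,j)=0$, or position $1$ if there is none.

**Lemma 6** (Initialization). *Five layers with fixed weights compute, at every position $i$, the color $\pi_i$ of $T_i$, the quantities $a_i^r,t_i^r,c_i,c_{i-1}$, and an initial state for each lane. Each initial state is $\mathsf{TE}(x_i)$ plus a convex combination of $\mathsf{PE}(1),\dots,\mathsf{PE}(i)$. For $i\in V$, the initial state in lane $r_*$ is*
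$$
\mathsf{TE}(x_i)+\mathsf{PE}(p_i),\qquad p_i:=|V\cap[1,i]|.
$$

*Proof.* Every step that depends on $r$ is performed once for each lane, and we omit the superscript.

*Layer 1: depths.* A head with constant score averages the control indicators, and multiplying by $i$ gives their counts. From these counts and the indicators of $x_i$ we obtain $c_i$, $c_{i-1}$, and
$$
\begin{aligned}
d_i&:=\#\langle/\texttt{call}\rangle-\#\langle/\texttt{return}\rangle&&\text{in }\mathbf x_{1:i},\\
e_i&:=\#\langle\texttt{call}\rangle-\#\langle\texttt{return}\rangle&&\text{in }\mathbf x_{1:i-1}.
\end{aligned}
$$
The number $d_i$ is the depth of $T_i$. The number $e_i$ counts the same blocks, together with the current block when $x_i$ is a payload token. So $e_i$ is the depth of $R_i$.

*Layer 2: colors.* Since $0\le d_i<i$, a head with score $-(j-1-d_i)^2$ and value $(j-1)\bmod 2$ returns $\pi_i=d_i\bmod 2$. The depth $h_i$ of the frame $a_i$ and the flag $t_i$ are then
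$$
h_i=d_i+(\pi_i-r)^2(e_i-d_i),\qquad t_i=\mathbf 1[x_i\text{ is a control token}]+(h_i-e_i)^2 .
$$

*Layer 3: frame numbers.* Use $\mathrm{Last}(Q)$ with value $j$, where
$$
Q(i,j):=\mathbf 1[x_j\ne\langle\texttt{call}\rangle]+(d_j+1-h_i)^2 .
$$
Suppose $h_i\ge1$. The $\langle\texttt{call}\rangle$ at position $a_i$ is a zero of $Q$. There is no later zero $j\le i$: its block contains no other opener, and from its closer through time $i$ the frame $a_i$ is on the stack, so that $d_j\ge h_i$. The head therefore returns $a_i$.

If $h_i\in\{0,-1\}$, there is no zero and the head returns $1$. In all cases, $a_i$ is the output minus $\mathrm{ReLU}(-h_i)$. The polynomial $P$ of (2) is now available.

*Layer 4: frame lengths.* Let $u_i$ be the output of a head with score $-\mathbf 1[j>1]\,P(i,j)$ and value $\mathbf 1[j=1]$. Let $s_i:=\min(h_i,1)$.

Consider $i\in V$ in lane $r_*$. By Lemma 5, the head averages over $(V\cap[1,i])\cup\{1\}$. Position $1$ belongs to $V$ exactly when $F$ is the root, that is, when $s_i=0$; otherwise $s_i=1$. Hence $u_i=1/(p_i+s_i)$.

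*Layer 5: embeddings.* Use a head with score $-(u_i(j+s_i)-1)^2$ and value $\mathsf{PE}(j)$, and add $\mathsf{TE}(x_i)$ to its output. This is the initial state of the lane. For $i\in V$ in lane $r_*$, the unique maximizer is $j=p_i$, which is causally visible because $1\le p_i\le i$. ∎

### C.3 Running the Original Layers

Let $\theta$ be parameters with which $\mathcal A$ realizes $g$. The next $L_{\mathcal A}$ layers apply a copy of the layers of $\mathcal A$, with parameters $\theta$, to each lane separately. The only change is that in lane $r$, each attention score $S(i,j)$ is replaced by
$$
S(i,j)-\lambda B_i^\kappa\,P^r(i,j),\tag{3}
$$
where $\lambda$ is one additional parameter. The subtracted term is a polynomial in stored values. It adds a constant number of coordinates to each query and key, and these are computed once by the FFN of layer 5.

**Choosing the penalty.** Let $\rho\ge2$ bound the entries of $\theta$ in absolute value. Fix $i$ and put $Z:=\rho B_i\ge2$. By Lemma 6, the initial lane coordinates at positions up to $i$ are bounded by a fixed power of $Z$.

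The layers of $\mathcal A$ use only fixed-size sums, multiplication by weights, products, ReLUs, and convex combinations over visible positions. Each of these turns a bound $Z^k$ into a bound $Z^{k'}$, where $k'$ depends only on $k$ and $\mathcal A$, whichever positions the heads select. So there is an integer $\kappa$, computable from $\mathcal A$, with $|S(i,j)|<Z^\kappa/2$ for every copied head and all $j\le i$.

Set $\lambda:=\rho^\kappa$. Then in (3), every position with $P^r(i,j)\ge1$ scores strictly below every position with $P^r(i,j)=0$, and the latter keep their original scores.

**Lemma 7** (Simulation). *After any number $k\le L_{\mathcal A}$ of copied layers, the states of lane $r_*$ at the positions of $V$, in order, equal the states of $\mathcal A$ on $\Pi_{\rm rec}(\mathbf x)$ after $k$ layers.*

*Proof.* For $k=0$ this is Lemma 6. Suppose it holds for $k$, and let $i\in V$. By Lemma 5 and the choice of penalty, each head at $i$ maximizes its original score over the nonempty set $V\cap[1,i]$. By induction, it meets the same scores and values, in the same order, as the corresponding head of $\mathcal A$ at position $p_i$. Its output is therefore the same under any of the tie rules. The rest of the layer acts position-wise. ∎

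### C.4 Readout and Size

*Proof of Theorem 1.* The last layer has one head $\mathrm{Last}(P^r)$ for each $r$, whose value is the state of lane $r$. Call the outputs $y^0$ and $y^1$. At position $n$, the FFN forms
$$
(1-\pi_n)\,y^0+\pi_n\,y^1=y^{r_*},
$$
and the decoder of $\mathcal A$ is applied to this vector.

If $V\ne\emptyset$, Lemma 5 with $i=n$ shows that the head for $r_*$ selects $\max V$. By Lemma 7, $y^{r_*}$ is the final state of $\mathcal A$ on $\Pi_{\rm rec}(\mathbf x)$. If $V=\emptyset$, the head selects position $1$. That position starts from $\mathsf{TE}(\langle\texttt{bos}\rangle)+\mathsf{PE}(1)$ in both lanes and attends only to itself, so it holds the final state of $\mathcal A$ on $\langle\texttt{bos}\rangle$. In both cases the prediction is $g(\Pi_{\rm rec}(\mathbf x))$.

The depth is $5+L_{\mathcal A}+1$. The learned parameters are $\lambda$ and at most two copies of each parameter of $\mathcal A$, so $W_{\mathcal A'}\le2W_{\mathcal A}+1$. Everything else was specified explicitly from $\mathcal A$, independently of $\theta$ and $\mathbf x$. ∎

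The fixed weights are also few. There are $O(1)$ nonzero ones for each input or output coordinate, copied head and copied FFN sublayer. Counting them as parameters would still give $O(W_{\mathcal A})$.

## D Proofs for §4

*Proof of Corollary 2.* Choose $g$ with $f=g\circ\Pi_{\rm rec}$, and a $b$-bit realization $(\mathcal A,\theta)$ of $g$, such that $|\operatorname{code}(\mathcal A)|+bW_{\mathcal A}=|f|_{\ell^{\Pi_{\rm rec}}}$. In §C.3, take $\rho\ge2$ to be an integer bounding all $b$-bit parameter values. Then $\lambda$ does not depend on $\theta$ and can be a fixed weight. The simulator $\tilde f$ has at most $2W_{\mathcal A}$ learned parameters, each a copy of a $b$-bit entry of $\theta$.

A fixed program turns a description of $\mathcal A$ into one of $\mathcal A'$, so $|\operatorname{code}(\mathcal A')|\le|\operatorname{code}(\mathcal A)|+C_0$ by universality. Hence
$$
|\tilde f|_\ell\le|\operatorname{code}(\mathcal A)|+C_0+2bW_{\mathcal A}\le2|f|_{\ell^{\Pi_{\rm rec}}}+C_0 .\qquad∎
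$$

*Proof of Theorem 3.* We use the standard Occam argument [Shalev-Shwartz and Ben-David, 2014]. Both measures satisfy Kraft's inequality $\sum_h2^{-|h|}\le1$. For $\ell$ this holds because the descriptions form a prefix code. For the lifted measure it holds because distinct rules have distinct shortest local representatives.

Under either measure, a rule $h$ with error above $(|h|\ln2+\ln(2/\delta))/m$ fits all $m$ samples with probability at most $2^{-|h|}\delta/2$. By a union bound over rules and over the two measures, with probability at least $1-\delta$ no such rule fits.

The recursive learner returns a consistent rule of lifted length at most $k$, since $f$ is a candidate. The CoT learner returns a consistent rule of length at most $2k+C_0$, since the samples are legal and so the rule $\tilde f$ of Corollary 2 is a candidate. Both bounds follow. ∎
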